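\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\den}{\mathsf{p}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\p}{\partial}
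\newcommand{\tz}{\theta_{0}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\supp}{\mathop{\rm supp}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{\pr}}

\title[Hypoelliptic diffusions with unknown time scale]
{Likelihood inference for hypoelliptic diffusions with unknown time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a smooth ergodic diffusion observed at $n$ equally spaced times whose spacing $h$ is unknown. The diffusion satisfies a uniform H\"ormander condition of arbitrary depth, and the ranks of its bracket spaces are locally constant outside a null set of the invariant law. We prove local asymptotic normality, jointly in $\log h$ and the model parameters, whenever $h\to0$ and $nh\to\infty$. Each parameter is normalized by $\sqrt{nh^{2-r}}$, where the integer $r$ is read off from Lie brackets. The information is that of a diffusion on a nilpotent group, in general non-Gaussian, and it is nonsingular if and only if an explicit algebraic condition holds. Under that condition, identifiability and $nh/\log n\to\infty$, the maximum likelihood estimator is efficient and the marginal likelihood has a Schwarz type expansion. The optimal rate for $\log h$ then exceeds $\sqrt n$ exactly when the drift is not generated by the noise fields and their first brackets. For Langevin type chains, not knowing $h$ costs nothing.
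\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic diffusion solving the Stratonovich equation
\begin{equation}
dX_{t}=V_{0}(X_{t},\theta)\,dt+\sum_{i=1}^{m}V_{i}(X_{t},\theta)\circ dw^{i}_{t},
\label{sde}
\end{equation}
where $w$ is an $m$-dimensional standard Wiener process and $\theta\in\R^{p}$ has true value $\tz$. The data are $(X_{jh})_{j=0}^{n}$. The stepsize $h$, measured in the time unit of the model, is unknown, and its true value $h_{0}=h_{0,n}$ satisfies
\begin{equation}
h_{0}\to0\qquad\text{and}\qquad T_{n}:=nh_{0}\to\infty.
\label{design}
\end{equation}
We ask how accurately $h$ can be recovered, and how much is lost about $\theta$ by not knowing it.

Eguchi and Masuda \cite{EM19} introduced this problem for elliptic diffusions. Assuming $nh_{0}^{2}\to0$, they profiled $h$ out of the Gaussian quasi-likelihood and estimated $\log h$ at rate $\sqrt n$. The unknown stepsize has two costs in their setting. The overall noise level is absorbed into $h$, and the asymptotic variance of the other diffusion parameters increases in general. They expected local asymptotic normality (LAN) and the efficiency of their estimator, and left both open \cite[Section 2.2]{EM19}.

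Both costs arise because the small increments of an elliptic diffusion measure time through their variance. A hypoelliptic diffusion may have a better clock. If position and velocity are both observed, displacement divided by velocity measures the elapsed time with very little noise. To find the best clock for a general equation \eqref{sde}, one needs a likelihood theory under H\"ormander's condition. To our knowledge, no such theory is available even when $h$ is known.

Gobet \cite{Gob01,Gob02} proved local asymptotic mixed normality and LAN for elliptic diffusions by Malliavin calculus. For the exact maximum likelihood estimator at the two classical rates $\sqrt{nh}$ and $\sqrt n$, see also \cite{Ngu26}. Mixed normality was proved for integrated diffusions by Gloter and Gobet \cite{GG08}, and for a class of hypoelliptic diffusions with one rough and one smooth block by Fukasawa and Ogihara \cite{FO24}. Contrast estimators for ergodic models with two or three blocks were studied in \cite{DS19,GY21,IBG24}; the last two papers obtain the fast rates $\sqrt{n/h}$ and $\sqrt{n/h^{3}}$ for drift parameters of smooth blocks. In all these models the stepsize is known and the rescaled increment is asymptotically Gaussian. The Gaussian limit fails under H\"ormander's condition in general, already for a particle moving at unit speed in a Brownian direction.

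\medskip

This paper treats H\"ormander systems of any depth. We assume smooth coefficients, a uniform H\"ormander condition, ergodicity with bounded moments, and local constancy of the bracket ranks outside a null set of the invariant law. Give weight one to $V_{1},\dots,V_{m}$ and weight two to $V_{0}$. Each coordinate of $(\log h,\theta)$ then has an integer \emph{order} $r\ge1$, determined by the weight of the brackets needed to express its effect on the coefficients. Our results are as follows.
\begin{itemize}
\item LAN holds with no sampling condition beyond \eqref{design}, a parameter of order $r$ being normalized by
\[
\sqrt{nh_{0}^{2-r}}
\]
(Theorem \ref{thm:lan}). The classical drift and diffusion rates are the cases $r=1$ and $r=2$.
\item The information matrix is that of an explicit diffusion on a nilpotent Lie group. It is nonsingular if and only if the symbols of the parameters of each order are linearly independent (Theorem \ref{thm:info}).
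\item If the information is nonsingular, the model is identifiable and $T_{n}/\log n\to\infty$, then the maximum likelihood estimator over $h\in[1/n,1]$ and a compact set of $\theta$ is efficient (Theorem \ref{thm:mle}). Under the same conditions the marginal likelihood has a Schwarz type expansion, with penalty $\log(nh^{2-r})$ for a parameter of order $r$ (Theorem \ref{thm:bic}).
\end{itemize}
The order of the stepsize is the least $r_{0}\ge2$ such that $V_{0}$ is a combination of the noise fields and their brackets, with each other and with $V_{0}$, of weight at most $r_{0}$. Under the conditions of the third item, the optimal relative error for $h$ is therefore of order $(nh_{0}^{2-r_{0}})^{-1/2}$. This is $n^{-1/2}$ for elliptic models, $(h_{0}/n)^{1/2}$ for the underdamped Langevin equation, and $h_{0}/\sqrt n$ for the particle with Brownian direction. For smooth elliptic models our bound equals the covariance found in \cite{EM19}, as was expected there. For Langevin type chains both costs of the unknown stepsize disappear.

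The proofs use several known ideas. The Malliavin representation of the score is due to Gobet \cite{Gob01}. Fukasawa and Ogihara \cite{FO24} combined it with Jeganathan's $L^{2}$ regularity condition \cite{Jeg82} in order to avoid lower bounds on the density. The expansion in a redundant family of brackets comes from Kusuoka and Stroock \cite{KS85,KS87,Kus03}, and nilpotent approximation from Rothschild and Stein \cite{RS76} and, in probabilistic form, Ben Arous \cite{BA89}. We extend the grading in these works to derivatives in the parameter. This gives a second order Hellinger expansion that is uniform as $h\to0$, although the bracket spaces move with $\theta$. We then identify the limit of the score and compute its kernel by testing against homogeneous polynomials. To control the likelihood globally, we subsample the data at a lag that depends on the alternative.

\medskip

Section \ref{sec:main} contains the assumptions and the results on estimation, and Section \ref{sec:bic} deals with model selection. Three examples are worked out in Section \ref{sec:ex}. The proofs are collected in Section \ref{sec:proofs}.

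\medskip

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the determinant of a matrix, $v^{\otimes2}=vv^{\top}$, and $A[u,v]=u^{\top}Av$. Vector fields are identified with first order differential operators, and $[U,V]$ is their commutator. We put $w^{0}_{t}=t$. The positive constants $c$ and $C$ may vary from line to line, and $A\lesssim B$ means $A\le CB$.

\section{Likelihood inference with unknown time scale}\label{sec:main}

\subsection{Setup}

The state space is $\cX=\R^{d_{1}}\times(\R/2\pi\Z)^{d_{2}}$, where $d_{1}+d_{2}=d$ and either factor may be absent. The parameter set $\Theta\subset\R^{p}$ is a compact rectangle with $\tz$ in its interior; $p=0$ is allowed. The law of $X_{0}$ does not depend on the parameters. Let $L^{\theta}=V_{0}+\frac12\sum_{i\ge1}V_{i}^{2}$ be the generator. Let $\cP$ be the class of smooth functions of $(x,\theta)$ all of whose derivatives, including that of order zero, have polynomial growth in $x$ uniformly in $\theta$.

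Put $\omega_{0}=2$ and $\omega_{i}=1$ for $i\ge1$. A word $K=(k_{1},\dots,k_{l})$ in the letters $0,\dots,m$ has weight $|K|=\sum_{j}\omega_{k_{j}}$. For a word $I=(k_{1},\dots,k_{l},i)$ with $l\ge0$ and last letter $i\ne0$, set
\[
V_{I}=[V_{k_{1}},[\dots,[V_{k_{l}},V_{i}]\dots]].
\]
The letter $I$ always denotes such a word. In particular, $V_{0}$ itself is not one of the $V_{I}$.

\begin{ass}[Smoothness and H\"ormander's condition]\label{A1}
The components of $V_{0},\dots,V_{m}$ belong to $\cP$, and the following conditions hold.
\begin{itemize}
\item[(i)] The first $x$-derivatives of $V_{1},\dots,V_{m}$ and of the It\^o drift $V_{0}+\frac12\sum_{i\ge1}(\p_{x}V_{i})V_{i}$ are bounded.
\item[(ii)] For some integer $k_{*}$, the matrix $M=\sum_{|I|\le k_{*}}V_{I}^{\otimes2}$ satisfies $\inf_{\theta}\lambda_{\min}\{M(x,\theta)\}\ge c(1+\|x\|)^{-C}$.
\end{itemize}
\end{ass}

Let $\cF_{k}$ be the set of fields $\sum_{|I|\le k}c_{I}V_{I}$ with $c_{I}\in\cP$, and let $\cF_{0}=\{0\}$. By the Leibniz rule and the Jacobi identity,
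\begin{equation}
[V_{i},\cF_{k}]\subset\cF_{k+\omega_{i}}\quad(0\le i\le m),\qquad[\cF_{j},\cF_{k}]\subset\cF_{j+k}.
\label{filt}
\end{equation}
Every field $U$ with components in $\cP$ lies in $\cF_{k_{*}}$, because $U=\sum_{|I|\le k_{*}}(V_{I}^{\top}M^{-1}U)V_{I}$.

Let $F_{k}(x)$ be the linear span of $\{V_{I}(x,\tz):|I|\le k\}$. A point is \emph{regular} if the dimensions of all the $F_{k}$ are constant near it. The set $\cR$ of regular points is open and dense.

\begin{ass}[Stability and regularity]\label{A2}
We have $\sup_{\theta}\sup_{t\ge0}\E_{\theta}\|X_{t}\|^{q}<\infty$ for every $q>0$. Under $\tz$ there is an invariant probability measure $\pi$ with $\pi(\cR)=1$ such that
\[
\frac1T\int_{0}^{T}g(X_{t})\,dt\cip\int g\,d\pi,\qquad T\to\infty,
\]
for every bounded continuous $g$.
\end{ass}

Since $\pi$ has a density, the condition $\pi(\cR)=1$ is automatic for real analytic coefficients.

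Write $\vt=(\log h,\theta)$ and $\vt_{0}=(\log h_{0},\tz)$. Let $\p_{0}$ be the derivative in $\log h$, and $\p_{1},\dots,\p_{p}$ those in the coordinates of $\theta$. Multiplying $h$ by $\tau$ has the same effect as multiplying each $V_{i}$ by $\tau^{\omega_{i}/2}$. We therefore put
\[
\p_{0}V_{i}:=\tfrac12\omega_{i}V_{i},\qquad0\le i\le m.
\]
The \emph{order} $r_{a}$ of the coordinate $a\in\{0,\dots,p\}$ is the least integer $r\ge1$ such that
\begin{equation}
\p_{a}V_{0}\in\cF_{r}\qquad\text{and}\qquad\p_{a}V_{i}\in\cF_{r-1}\quad(1\le i\le m).
\label{order}
\end{equation}
It exists and is at most $k_{*}+1$. For the stepsize,
\begin{equation}
r_{0}=\min\{r\ge2:\ V_{0}\in\cF_{r}\}.
\label{r0}
\end{equation}
The rate matrix is
\[
D_{n}=\diag\Big(\sqrt{nh_{0}^{2-r_{0}}},\dots,\sqrt{nh_{0}^{2-r_{p}}}\Big).
\]

\subsection{Local asymptotic normality}

We first describe the limit of one rescaled transition from a point $x\in\cR$. All fields are evaluated at $\tz$. Let
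\[
\fg_{x}=\bigoplus_{k\ge1}F_{k}(x)/F_{k-1}(x).
\]
For a local section $U$ of $F_{k}$, let $\langle U\rangle_{k}$ be the class of $U(x)$ in the $k$-th summand, with $\langle\cdot\rangle_{0}=0$. By \eqref{filt}, the formulas
\[
\big[\langle U\rangle_{j},\langle U'\rangle_{k}\big]=\big\langle[U,U']\big\rangle_{j+k},
\qquad
\cN\langle U\rangle_{k}=\big\langle[V_{0},U]\big\rangle_{k+2}
\]
define a graded nilpotent Lie algebra and a nilpotent linear map $\cN$ on it. The Baker--Campbell--Hausdorff product makes $\fg_{x}$ a Lie group. We write $\xi^{L}$ for the left-invariant field equal to $\xi$ at the origin.

Put $v_{i}=\langle V_{i}\rangle_{1}$ for $i\ge1$, $v_{0}=0$, and
\[
\dot v_{a,i}=\langle\p_{a}V_{i}\rangle_{r_{a}-2+\omega_{i}},\qquad0\le i\le m.
\]
The \emph{tangent model} at $x$ is the family of laws of $Y^{z}_{1}$, $z\in\R^{1+p}$, where
\begin{equation}
dY^{z}_{t}=\sum_{i=0}^{m}\Big\{e^{t\cN}\Big(v_{i}+\sum_{a=0}^{p}z_{a}\dot v_{a,i}\Big)\Big\}^{L}(Y^{z}_{t})\circ dw^{i}_{t},\qquad Y^{z}_{0}=0.
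\label{tangent}
\end{equation}
The coordinates of $Y_{1}^{z}$ are finite combinations of iterated integrals of $w$. Write $Y=Y^{0}$. Lemma \ref{lem:limit} shows that there are square integrable scores $s_{a}(Y_{1})$ such that
\begin{equation}
\p_{z_{a}}\E\{g(Y^{z}_{1})\}\big|_{z=0}=\E\{g(Y_{1})s_{a}(Y_{1})\}
\label{tscore}
\end{equation}
for every smooth $g$ whose derivatives have polynomial growth. Define
\[
\Gamma(x)=\big(\E\{s_{a}(Y_{1})s_{b}(Y_{1})\}\big)_{a,b=0}^{p},\qquad\Gamma=\int\Gamma(x)\,\pi(dx).
\]

Let $\den_{\vt}(x,y)$ be the transition density of \eqref{sde} over time $h$. It is smooth but may vanish. The log-likelihood and the local likelihood ratio are
\[
\ell_{n}(\vt)=\sum_{j=1}^{n}\log\den_{\vt}(X_{(j-1)h_{0}},X_{jh_{0}}),\qquad
\Z_{n}(u)=\exp\{\ell_{n}(\vt_{0}+D_{n}^{-1}u)-\ell_{n}(\vt_{0})\}.
\]
Probabilities are taken under $\vt_{0}$ unless stated otherwise.

\begin{thm}\label{thm:lan}
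Under Assumptions \ref{A1} and \ref{A2} and the design \eqref{design}, there are random vectors $\Delta_{n}\cil N_{1+p}(0,\Gamma)$ such that, for every $u\in\R^{1+p}$,
\[
\log\Z_{n}(u)=u^{\top}\Delta_{n}-\tfrac12\Gamma[u,u]+o_{p}(1).
\]
\end{thm}

The matrix $D_{n}$ gives the true rates when $\Gamma$ is nonsingular. This can be decided without computing a density. With $v\odot v'=(v\otimes v'+v'\otimes v)/2$, define the \emph{symbol} of the coordinate $a$ by
\[
\sigma_{a}(x)=\Big(\sum_{i=1}^{m}v_{i}\odot\dot v_{a,i},\ \dot v_{a,0}\Big)\in(\fg_{x}\otimes\fg_{x})\oplus\fg_{x}.
\]

\begin{thm}\label{thm:info}
Under Assumptions \ref{A1} and \ref{A2}, the following statements hold.
\begin{enumerate}
\item $\Gamma$ is positive definite if and only if, for each $r$, no nontrivial linear combination with constant coefficients of the symbols $\{\sigma_{a}:r_{a}=r\}$ vanishes $\pi$-a.e.
\item $\Gamma_{ab}=0$ if $r_{a}+r_{b}$ is odd, and also if $r_{a}=1<r_{b}$.
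\item If $r_{a}=r_{b}=1$, then $\Gamma_{ab}=\int S^{+}[\p_{a}V_{0},\p_{b}V_{0}]\,d\pi$, where $S^{+}$ is the Moore--Penrose inverse of $S=\sum_{i\ge1}V_{i}^{\otimes2}$.
\end{enumerate}
\end{thm}

\subsection{Efficient joint estimation}

\begin{ass}[Non-degeneracy and identifiability]\label{A3}
\leavevmode
\begin{itemize}
\item[(i)] The symbols satisfy the independence condition in Theorem \ref{thm:info}(1).
\item[(ii)] If $\tau>0$ and $\tau L^{\theta}f=L^{\tz}f$ on $\supp\pi$ for all $f\in C_{c}^{\infty}(\cX)$, then $\tau=1$ and $\theta=\tz$.
\end{itemize}
\end{ass}

Let $\hat\vt_{n}=(\log\hat h_{n},\hat\theta_{n})$ be any measurable maximizer of $\ell_{n}$ over $h\in[1/n,1]$ and $\theta\in\Theta$. Its definition does not use the order of magnitude of $h_{0}$.

\begin{thm}\label{thm:mle}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and suppose that $h_{0}\to0$ and $T_{n}/\log n\to\infty$. Then
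\[
D_{n}(\hat\vt_{n}-\vt_{0})=\Gamma^{-1}\Delta_{n}+o_{p}(1)\cil N_{1+p}(0,\Gamma^{-1}).
\]
In particular,
\[
\sqrt{nh_{0}^{2-r_{0}}}\,\bigg(\frac{\hat h_{n}}{h_{0}}-1\bigg)\cil N\big(0,(\Gamma^{-1})_{00}\big).
\]
\end{thm}

By Theorem \ref{thm:lan}, the local experiments converge to a Gaussian shift. Hence $N(0,\Gamma^{-1})$ is the bound in the convolution theorem and in the local asymptotic minimax theorem \cite[Chapters 8 and 9]{vdV98}. The expansion in Theorem \ref{thm:mle} and Le Cam's third lemma show that $\hat\vt_{n}$ is regular, so it is efficient.

\begin{cor}\label{cor:free}
In the situation of Theorem \ref{thm:mle}, suppose that $r_{0}$ is odd and that the order of each coordinate of $\theta$ is one or even. Then $\hat\theta_{n}$ attains the efficiency bound of the model with known stepsize, and $\hat h_{n}$ attains that of the model with known $\theta$.
\end{cor}

Indeed, Theorem \ref{thm:info}(2) gives $\Gamma_{0a}=0$ for all $a\ge1$.

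\begin{rem}
Taking $u_{0}=0$ in Theorem \ref{thm:lan} gives LAN for $\theta$ when the stepsize is known. The criterion of Theorem \ref{thm:info}(1) applies, with the same proof, to every principal submatrix of $\Gamma$.
\end{rem}

\begin{rem}
Suppose that $\cX$ is a torus, every point is regular, $\pi$ has full support and $p=0$. By a partition of unity, $r_{0}$ is the least $r\ge2$ such that $V_{0}(x)\in F_{r}(x)$ for all $x$. If $r_{0}=2$, the first component of $\sigma_{0}$ is $S/2\ne0$. If $r_{0}\ge3$, the second component is nonzero on an open set. So Assumption \ref{A3} is automatic, and \eqref{r0} determines the optimal rate for every such diffusion satisfying Assumptions \ref{A1} and \ref{A2}.
\end{rem}

\begin{rem}
Assumption \ref{A3}(i) can fail because a combination of parameters has lower order than the individual ones; a reparametrization may then restore it. It can also fail because of singular points. For $V_{1}=\p_{x_{1}}$ and $V_{0}=(2+\cos x_{1})\p_{x_{2}}$, the set $\{\sin x_{1}=0\}$ forces $r_{0}=4$, while $\sigma_{0}=0$ on $\cR$. In such cases Theorem \ref{thm:lan} holds with a singular $\Gamma$, and we do not determine the optimal rate.
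\end{rem}

\section{Consistent model selection}\label{sec:bic}

Let $\mathfrak p$ be a bounded prior density on $\Theta$ that is continuous and positive at $\tz$. We integrate the stepsize against the scale invariant measure $dh/h$ and put
\[
\mathfrak L_{n}=\log\int_{1/n}^{1}\int_{\Theta}\exp\{\ell_{n}(\log h,\theta)\}\,\mathfrak p(\theta)\,d\theta\,\frac{dh}{h},
\qquad
\mathrm{BIC}_{n}=-2\ell_{n}(\hat\vt_{n})+\sum_{a=0}^{p}\log\big(n\hat h_{n}^{2-r_{a}}\big).
\]
The terms of order one and two are the penalties of \cite{EM18,EM19}.

\begin{thm}\label{thm:bic}
\leavevmode
\begin{enumerate}
\item Under the assumptions of Theorem \ref{thm:mle},
\[
\mathfrak L_{n}=-\frac12\mathrm{BIC}_{n}+\log\mathfrak p(\tz)+\frac{p+1}{2}\log(2\pi)-\frac12\log|\Gamma|+o_{p}(1).
\]
\item Consider finitely many correctly specified models, each satisfying the assumptions of Theorem \ref{thm:mle}. Suppose that the list of orders of one model, counted with multiplicity, is properly contained in the list of every other model. Then this model minimizes $\mathrm{BIC}_{n}$ with probability tending to one.
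\end{enumerate}
\end{thm}

\section{Examples}\label{sec:ex}

In Sections \ref{ex:ell} and \ref{ex:chain} we take Assumptions \ref{A1} and \ref{A2} as given. The equations are in It\^o form, $\theta=(\alpha,\beta)$, and $S=AA^{\top}$ has smallest eigenvalue at least $c(1+\|x\|)^{-C}$. Every coordinate of $\alpha$ is assumed to enter $A$.

\subsection{Elliptic diffusions}\label{ex:ell}

Let $dX_{t}=b(X_{t},\theta)dt+A(X_{t},\alpha)dw_{t}$. Here $\cF_{1}$ contains every field with components in $\cP$, so $\log h$ and $\alpha$ have order two and $\beta$ has order one. The tangent model is Gaussian, and
\[
\Gamma_{00}=\frac d2,\qquad
\Gamma_{0a}=\frac12\int\tr(S^{-1}\p_{a}S)\,d\pi,\qquad
\Gamma_{ab}=\frac12\int\tr(S^{-1}\p_{a}S\,S^{-1}\p_{b}S)\,d\pi
\]
for coordinates $a,b$ of $\alpha$. The $\beta$-block is given by Theorem \ref{thm:info}. Put $K=\Gamma_{\alpha0}/\Gamma_{00}$ and $\tilde\Gamma=\Gamma_{\alpha\alpha}-\frac d2K^{\otimes2}$. When $\Gamma$ is nonsingular, the $(\log h,\alpha)$-block of its inverse is
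\[
\begin{pmatrix}2/d+K^{\top}\tilde\Gamma^{-1}K&-K^{\top}\tilde\Gamma^{-1}\\-\tilde\Gamma^{-1}K&\tilde\Gamma^{-1}\end{pmatrix}.
\]
Thus $\Gamma^{-1}$ is the asymptotic covariance of the estimator of \cite{EM19}. Under our smoothness assumptions, which are stronger than theirs, no regular estimator improves on it.

\subsection{Langevin type chains}\label{ex:chain}

Let $k\ge1$, $X=(X^{0},\dots,X^{k})\in(\R^{m})^{k+1}$, and
\[
dX^{0}_{t}=b(X_{t},\theta)dt+A(X_{t},\alpha)dw_{t},\qquad dX^{l}_{t}=X^{l-1}_{t}dt\quad(1\le l\le k).
\]
The case $k=1$ is the underdamped Langevin equation. Both $\cF_{2l+1}$ and $\cF_{2l+2}$ consist of the fields along $x^{0},\dots,x^{l}$. Hence $r_{0}=2k+1$, while $\alpha$ and $\beta$ have orders two and one. The rate for $\log h$ is $(nh_{0}^{1-2k})^{1/2}$.

The algebra $\fg_{x}$ is abelian, and up to sign $\cN$ shifts each block to the next. Up to signs, the blocks of $Y_{1}$ are $A\int_{0}^{1}(t^{l}/l!)\,dw_{t}$, and $z_{0}$ translates the last block by $z_{0}x^{k-1}$. The squared $L^{2}[0,1]$-distance from $t^{k}/k!$ to the polynomials of lower degree is $(2k+1)^{-1}\{k!/(2k)!\}^{2}$, by the formula for Legendre polynomials. Therefore $\Gamma$ is block diagonal, with
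\[
\Gamma_{00}=(2k+1)\Big\{\frac{(2k)!}{k!}\Big\}^{2}\int S^{-1}[x^{k-1},x^{k-1}]\,d\pi,\qquad
\Gamma_{ab}=\frac{k+1}{2}\int\tr(S^{-1}\p_{a}S\,S^{-1}\p_{b}S)\,d\pi
\]
for coordinates $a,b$ of $\alpha$. The constant in $\Gamma_{00}$ is $12$ for $k=1$ and $720$ for $k=2$. The orders satisfy the condition of Corollary \ref{cor:free}. Assumption \ref{A3} now allows $\alpha$ to include an overall noise level, which it excludes in the elliptic case.

\subsection{A particle with Brownian direction}

On the three-dimensional torus, with $\alpha$ in a compact interval of $(0,\infty)$, consider
\[
d\phi_{t}=\beta\,dt+\sqrt\alpha\,dw_{t},\qquad dQ_{t}=(\cos\phi_{t},\sin\phi_{t})\,dt.
\]
The space $F_{1}=F_{2}$ is spanned by $\p_{\phi}$. The space $F_{3}$ adds the direction normal to the motion, and $F_{4}$ adds the direction of motion. Every point is regular, and the orders of $(\log h,\alpha,\beta)$ are $(4,2,1)$. The uniform law is invariant, and it is the only invariant law by hypoellipticity and controllability. The three symbols are nonzero, and Assumptions \ref{A1}, \ref{A2} and \ref{A3} all hold. The optimal rates are
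\[
\sqrt n/h_{0},\qquad\sqrt n,\qquad\sqrt{nh_{0}}.
\]
Here $\fg_{x}$ is the Heisenberg algebra with degrees $1,3,4$, and $Y_{1}$ is a polynomial transform of the non-Gaussian vector $(w_{1},\int_{0}^{1}w_{t}dt,\int_{0}^{1}w_{t}^{2}dt)$. The particle moves at most a distance $h$ in one step, so the support of the transition law depends on the unknown stepsize.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We lift the coefficients periodically to $\R^{d}$. For $\ep\in[0,1]$, let $X^{\ep}$ solve
\[
dX^{\ep}_{t}=\sum_{i=0}^{m}\ep^{\omega_{i}}V_{i}(X^{\ep}_{t},\theta)\circ dw^{i}_{t},\qquad X^{\ep}_{0}=x,\qquad t\in[0,1],
\]
and let $J_{t}=\p_{x}X^{\ep}_{t}$. If $h=\ep^{2}$, the projection of $X^{\ep}_{1}$ to $\cX$ has density $\den_{\vt}(x,\cdot)$, and $\p_{0}=\frac{\ep}{2}\p_{\ep}$.

We write $\cD$ for the Malliavin derivative and $\cD^{*}$ for the Skorokhod integral. Let $\cS$ be the class of Wiener functionals that are smooth in $(\ep,x,\theta)$, up to $\ep=0$, as maps into every Malliavin--Sobolev space, each norm of each derivative being bounded by a polynomial in $\|x\|$. The functionals may take values in a Euclidean space or in $L^{2}[0,1]$. We use the following standard facts; see \cite[Chapters 1 and 2]{Nua06}.
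\begin{itemize}
\item The class $\cS$ is stable under products, $\cD^{*}$ and the derivatives $\p_{a}$. Under Assumption \ref{A1}(i) it contains $X^{\ep}$, $J$ and $J^{-1}$.
\item If the inverse determinant of the Malliavin matrix of a smooth functional $\xi$ has moments of all orders, then $\xi$ has a smooth density $q$. For smooth $G$ we have $\E(G\mid\xi=y)q(y)=\E\{1_{\{\xi>y\}}H\}$, where the inequality is coordinatewise and $H$ is obtained from $G$ by $d$ integrations by parts. Smooth dependence of a locally uniformly non-degenerate $\xi$ on parameters passes to $q$.
\end{itemize}

For a word $K=(k_{1},\dots,k_{l})$, let
\[
w^{K}_{t}=\int_{0<t_{1}<\dots<t_{l}<t}\circ\,dw^{k_{1}}_{t_{1}}\cdots\circ dw^{k_{l}}_{t_{l}},\qquad w^{\emptyset}_{t}=1.
\]
Iterating the chain rule gives the Taylor series at $\ep=0$ for a function $f$ and a field $U$ of class $\cP$:
\begin{align}
f(X^{\ep}_{t})&\sim\sum_{K}\ep^{|K|}w^{K}_{t}\,(V_{k_{1}}\cdots V_{k_{l}}f)(x),\label{tay1}\\
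J_{t}^{-1}U(X^{\ep}_{t})&\sim\sum_{K}\ep^{|K|}w^{K}_{t}\,[V_{k_{1}},[\dots,[V_{k_{l}},U]\dots]](x).\label{tay2}
\end{align}
By Taylor's formula, the remainder after the terms with $|K|\le k$ belongs to $\ep^{k+1}\cS$.

We need one quantitative result of Kusuoka and Stroock.

\begin{lem}[{\cite[Theorem A.6]{KS85}}]\label{lem:KS}
For every $k$, the smallest eigenvalue of the Gram matrix $\big(\int_{0}^{1}w^{K}_{t}w^{K'}_{t}dt\big)_{|K|,|K'|\le k}$ has negative moments of all orders.
\end{lem}

Finally, $\E\{\mathrm{dist}(X_{t},X_{s})\}\lesssim|t-s|^{1/2}$ for $|t-s|\le1$. Together with Assumption \ref{A2} and approximation by compactly supported Lipschitz functions, this gives
\begin{equation}
\frac1n\sum_{j=0}^{n-1}g(X_{jh_{0}})\cip\int g\,d\pi
\label{lln}
\end{equation}
for every continuous $g$ of polynomial growth. All moments of $\pi$ are finite.

\subsection{Proof of Theorem \ref{thm:lan}}

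\subsubsection{Graded integration by parts}

Let $\cA=\{I:|I|\le k_{*}\}$, and let $B_{\ep}$ be the matrix with columns $\ep^{|I|}V_{I}(x,\theta)$, $I\in\cA$.

\begin{lem}\label{lem:rep}
There are $\R^{\cA}$-valued processes $G_{1},\dots,G_{m}\in\cS$ and $\R^{\cA}$-valued variables $N_{0},\dots,N_{p}\in\cS$ such that, for $\ep>0$,
\begin{equation}
\ep J_{t}^{-1}V_{i}(X^{\ep}_{t})=B_{\ep}G_{i,t},\qquad
\ep^{r_{a}-2}J_{1}^{-1}\p_{a}X^{\ep}_{1}=B_{\ep}N_{a}.
\label{rep}
\end{equation}
Moreover, the matrix $C_{\ep}=\sum_{i\ge1}\int_{0}^{1}G_{i,t}^{\otimes2}dt$ has an inverse in $\cS$.
\end{lem}

\begin{proof}
Let $E_{\ep}$ be the matrix with rows $\ep^{k_{*}-|I|}V_{I}^{\top}M^{-1}(x,\theta)$, $I\in\cA$. Then $B_{\ep}E_{\ep}$ is $\ep^{k_{*}}$ times the identity. By \eqref{tay2},
\[
\ep J_{t}^{-1}V_{i}(X^{\ep}_{t})=\sum_{|K|<k_{*}}\ep^{|K|+1}w^{K}_{t}V_{(K,i)}(x)+\ep^{k_{*}+1}R_{i,t},\qquad R_{i}\in\cS.
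\]
Let $G^{\circ}_{i,t}$ have the entry $w^{K}_{t}$ at $I=(K,i)$, and zero entries at words not ending in $i$. Then $G_{i}=G^{\circ}_{i}+\ep E_{\ep}R_{i}$ satisfies the first identity in \eqref{rep}.

Variation of constants gives, for every $a$ including $a=0$,
\[
\ep^{r_{a}-2}J_{1}^{-1}\p_{a}X^{\ep}_{1}=\sum_{i=0}^{m}\ep^{r_{a}-2+\omega_{i}}\int_{0}^{1}J_{t}^{-1}(\p_{a}V_{i})(X^{\ep}_{t})\circ dw^{i}_{t},
\]
which is an element of $\cS$. By \eqref{order}, \eqref{tay2} and \eqref{filt}, its Taylor term of order $k\le k_{*}$ is a finite sum of iterated integrals multiplied by vectors $\ep^{k}U(x)$ with $U\in\cF_{k}$. If $U=\sum_{|I|\le k}c_{I}V_{I}$, then $\ep^{k}U(x)=B_{\ep}(\ep^{k-|I|}c_{I}(x))_{I}$, with zero entries for $|I|>k$. The remainder lies in $\ep^{k_{*}+1}\cS$ and is treated with $E_{\ep}$ as above. This defines $N_{a}$.

It remains to bound the negative moments of $\lambda_{\ep}:=\lambda_{\min}(C_{\ep})$. The matrix $C_{0}$ is block diagonal, each block being a Gram matrix as in Lemma \ref{lem:KS}. Also $C_{\ep}-C_{0}\in\ep\cS$. For $\kappa\in(0,1]$, put $\tilde w_{t}=\kappa^{-1/2}w_{\kappa t}$. Brownian scaling in the definition of $G_{i}$ gives
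\[
G^{I}_{i,\kappa t}(\ep;w)=\kappa^{(|I|-1)/2}\,G^{I}_{i,t}(\ep\sqrt\kappa;\tilde w).
\]
Restricting the integral in $C_{\ep}$ to $[0,\kappa]$, we obtain $\lambda_{\ep}(w)\ge\kappa^{k_{*}}\lambda_{\ep\sqrt\kappa}(\tilde w)$. Hence, for every $q$,
\[
\pr\big(\lambda_{\ep}\le\kappa^{k_{*}+1/4}\big)
\le\pr\big(\lambda_{0}\le2\kappa^{1/4}\big)+\pr\big(\|C_{\ep\sqrt\kappa}-C_{0}\|\ge\kappa^{1/4}\big)
\le C_{q}(1+\|x\|)^{C_{q}}\kappa^{q}.
\]
So every moment of $C_{\ep}^{-1}$ is bounded by a polynomial in $\|x\|$, uniformly in $(\ep,\theta)$. The formula for the derivative of an inverse now gives $C_{\ep}^{-1}\in\cS$.
\end{proof}

Define $U_{a}\in\cS$, with values in $L^{2}([0,1];\R^{m})$, by $U^{i}_{a,t}=G_{i,t}^{\top}C_{\ep}^{-1}N_{a}$. Since $\cD^{i}_{t}X^{\ep}_{1}=J_{1}B_{\ep}G_{i,t}$, we have
\[
\langle\cD X^{\ep}_{1},U_{a}\rangle_{L^{2}}=J_{1}B_{\ep}N_{a}=\ep^{r_{a}-2}\p_{a}X^{\ep}_{1}.
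\]
Duality then gives, for $G\in\cS$ and smooth $f$ with derivatives of polynomial growth,
\begin{equation}
\p_{a}\E\{f(X^{\ep}_{1})G\}=\E\big[f(X^{\ep}_{1})\{\p_{a}G+\ep^{2-r_{a}}\cD^{*}(GU_{a})\}\big].
\label{ibp}
\end{equation}
Put $\Xi_{a}=\cD^{*}U_{a}\in\cS$ and
\[
\Xi_{ab}=\cD^{*}(\Xi_{a}U_{b})+\ep^{r_{b}-2}\big\{\p_{b}\Xi_{a}+1_{\{b=0\}}(1-r_{a}/2)\Xi_{a}\big\}\in\ep^{-1}\cS.
\]
For $\ep>0$, Lemma \ref{lem:rep} shows that $X_{1}^{\ep}$ is non-degenerate, so $\den_{\vt}(x,y)$ is smooth in all its arguments. Applying \eqref{ibp} once and twice, we get, for each $(\vt,x)$ and almost every $y\in\cX$,
\begin{equation}
\p_{a}\den_{\vt}=\ep^{2-r_{a}}\,\E(\Xi_{a}\mid y)\,\den_{\vt},\qquad
\p_{b}\p_{a}\den_{\vt}=\ep^{4-r_{a}-r_{b}}\,\E(\Xi_{ab}\mid y)\,\den_{\vt}.
\label{dens}
\end{equation}
Here we condition on the projection of $X^{\ep}_{1}$ being $y$. Let $s^{\ep}_{a}(x,y)=\E(\Xi_{a}\mid y)$ be the normalized score. It is centered, and its moments are polynomially bounded in $x$, uniformly in $(\ep,\theta)$. Let $\Gamma^{\ep}(x)$ be the covariance matrix of $s^{\ep}=(s^{\ep}_{a})_{a}$ at $\tz$.

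\begin{lem}\label{lem:hell}
Let $\vt=(\log\ep^{2},\tz)$ with $\ep^{2}\le e^{-1}$. Let $\delta\in\R^{1+p}$ satisfy $|\delta_{0}|\le1$ and $\vt+\delta\in\R\times\Theta$, and put $z_{a}=\ep^{2-r_{a}}\delta_{a}$. Then
\[
\Big\|\sqrt{\den_{\vt+\delta}(x,\cdot)}-\sqrt{\den_{\vt}(x,\cdot)}-\tfrac12z^{\top}s^{\ep}(x,\cdot)\sqrt{\den_{\vt}(x,\cdot)}\Big\|_{L^{2}(\cX)}\le C(1+\|x\|)^{C}\,\frac{\|z\|^{2}}{\ep}.
\]
\end{lem}

\begin{proof}
Write $q_{t}=\den_{\vt+t\delta}(x,\cdot)$ for $t\in[0,1]$, and use dots for $t$-derivatives. Along this segment the stepsize changes by a bounded factor. By \eqref{dens}, $\dot q_{t}$ and $\ddot q_{t}$ vanish a.e. on $\{q_{t}=0\}$. Moreover, up to a factor polynomial in $\|x\|$,
\[
\|\dot q_{t}/q_{t}\|_{L^{4}(q_{t})}\lesssim\|z\|,\qquad\|\ddot q_{t}/q_{t}\|_{L^{2}(q_{t})}\lesssim\|z\|^{2}/\ep.
\]
For $\eta>0$ we have, almost everywhere,
\[
\big|\p_{t}^{2}\sqrt{q_{t}+\eta}\big|\le\big\{\tfrac12|\ddot q_{t}/q_{t}|+\tfrac14(\dot q_{t}/q_{t})^{2}\big\}\sqrt{q_{t}},
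\]
with the right side read as zero where $q_{t}=0$. Apply Taylor's formula and Minkowski's inequality to $\sqrt{q_{t}+\eta}$. Then let $\eta\to0$, using Fatou's lemma.
\end{proof}

\subsubsection{The limit of the score}

\begin{lem}\label{lem:limit}
For $x\in\cR$ the scores in \eqref{tscore} exist. The function $\Gamma(\cdot)$ is continuous on $\cR$, and $\Gamma^{\ep}(\cdot)\to\Gamma(\cdot)$ locally uniformly on $\cR$ as $\ep\to0$.
\end{lem}

\begin{proof}
We work at $\tz$, with $x$ in a small ball whose closure lies in $\cR$.

\emph{Step 1: a moving chart.} Choose brackets $Z_{j}=V_{I_{j}}$, $1\le j\le d$, of weights $\nu_{j}=|I_{j}|$, such that $\{Z_{j}:\nu_{j}\le k\}$ is a local frame of $F_{k}$ for every $k$. The classes $\langle Z_{j}\rangle_{\nu_{j}}$ define linear coordinates $y_{j}$ on $\fg_{x}$. Let $\psi=\psi_{x}$ be the local inverse of $y\mapsto\exp(\sum_{j}y_{j}Z_{j})(x)$. By cutting off its nonlinear part outside a small neighborhood of $x$, we extend it to a diffeomorphism of $\R^{d}$, smooth in $x$, with bounded derivatives and Jacobian determinant bounded away from zero.

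Let $\varphi_{t}$ be the flow of a compactly supported field equal to $V_{0}$ near the ball, and put
\[
f_{j}(t,\cdot)=\psi^{j}\circ\varphi_{-t},\qquad\cV_{0}=\p_{t}+V_{0}.
\]
Then $\cV_{0}f_{j}=0$ near $(0,x)$.

Consider a product $\Pi$ of operators, each of which is either $\cV_{0}$, counted with weight two, or a section $U$ of some $F_{k}$, counted with weight $k$. Let $\kappa$ be its total weight. Let $\hat\Pi$ be the operator on $\R\times\fg_{x}$ obtained by replacing $\cV_{0}$ with $\p_{t}$ and $U$ with $(e^{t\cN}\langle U\rangle_{k})^{L}$. We claim that
\begin{equation}
\Pi f_{j}(0,x)=0\quad\text{if }\kappa<\nu_{j},\qquad\Pi f_{j}(0,x)=\hat\Pi y_{j}(0,0)\quad\text{if }\kappa=\nu_{j}.
\label{priv}
\end{equation}

To prove this, move each $\cV_{0}$ to the right using $[\cV_{0},U]=[V_{0},U]$, until it annihilates $f_{j}$. By the definition of $\cN$, the same commutations remove $\p_{t}$ from $\hat\Pi$. We may therefore assume that $\Pi$ is a product of sections, acting on $\psi^{j}$.

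Expand the sections in the frame. Moving a coefficient function to the left produces only additional terms of lower weight. Interchanging two frame fields produces a product with fewer factors and no greater weight. By induction on the number of factors,
\[
\Pi=\sum_{\gamma}c_{\gamma}Z^{(\gamma)},
\]
where $\gamma$ ranges over multi-indices with $\sum_{l}\gamma_{l}\nu_{l}\le\kappa$, and $Z^{(\gamma)}$ is the symmetrized product with $\gamma_{l}$ factors $Z_{l}$. The coefficients $c_{\gamma}(x)$ of weight exactly $\kappa$ are computed from the brackets in $\fg_{x}$. They are therefore the coefficients of the same expansion of $\hat\Pi$ at $t=0$.

By the definition of exponential coordinates, $Z^{(\gamma)}\psi^{j}(x)=\p_{y}^{\gamma}y_{j}|_{y=0}$. The same identity holds for the left-invariant fields. So only the coefficient of the single field $Z_{j}$ contributes, and it is absent when $\kappa<\nu_{j}$. This proves \eqref{priv}.

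\emph{Step 2: convergence of the rescaled increment.} Put
\[
\xi^{\ep}_{j}=\ep^{-\nu_{j}}f_{j}(\ep^{2},X^{\ep}_{1}),\qquad
\dot\xi^{\ep}_{a,j}=\ep^{r_{a}-2-\nu_{j}}\,\nabla f_{j}(\ep^{2},X^{\ep}_{1})\,\p_{a}X^{\ep}_{1},
\]
where $\nabla$ is the spatial gradient. Apply \eqref{tay1} to the process $(\ep^{2}t,X^{\ep}_{t})$. The Taylor series of $f_{j}(\ep^{2},X^{\ep}_{1})$ has terms $\ep^{|K|}w^{K}_{1}\Pi_{K}f_{j}(0,x)$, where $\Pi_{K}$ is a product of $\cV_{0},V_{1},\dots,V_{m}$ of weight $|K|$.

The series of $\nabla f_{j}(\ep^{2},X_{1}^{\ep})\p_{a}X^{\ep}_{1}$ is obtained by differentiating with the chart held fixed. That is, one factor of $\Pi_{K}$ at a time is replaced by the corresponding $\p_{a}V_{i}$. By \eqref{order}, the resulting products have weight $|K|+r_{a}-2$.

By the first part of \eqref{priv}, no negative power of $\ep$ occurs in $\xi^{\ep}$ or $\dot\xi^{\ep}_{a}$. Both are thus continuous in $(\ep,x)$ up to $\ep=0$, in every Malliavin--Sobolev space. The stochastic Taylor series of \eqref{tangent} is finite. By homogeneity, with $t$ of degree two, $\hat\Pi y_{j}(0,0)$ vanishes unless $\hat\Pi$ has weight $\nu_{j}$. The second part of \eqref{priv} therefore gives
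\begin{equation}
\xi^{0}=Y_{1},\qquad\dot\xi^{0}_{a}=\p_{z_{a}}Y^{z}_{1}\big|_{z=0}.
\label{lims}
\end{equation}
The duality behind \eqref{ibp} gives $\E\{\nabla g(\xi^{\ep})\dot\xi^{\ep}_{a}\}=\E\{g(\xi^{\ep})\Xi_{a}\}$. Letting $\ep\to0$ proves \eqref{tscore}, with $s_{a}(Y_{1})=\E(\Xi_{a}|_{\ep=0}\mid Y_{1})$.

\emph{Step 3: convergence of the conditional expectations.} The Malliavin matrix of $X^{\ep}_{1}$ is $J_{1}B_{\ep}C_{\ep}B_{\ep}^{\top}J_{1}^{\top}$. The Cauchy--Binet formula gives $|B_{\ep}B_{\ep}^{\top}|\ge c\,\ep^{2\sum_{j}\nu_{j}}$. Hence the determinant of the Malliavin matrix of $\xi^{\ep}$ is at least $c|J_{1}|^{2}\lambda_{\ep}^{d}$, and its negative moments are uniformly bounded. By Fatou's lemma this also holds at $\ep=0$.

Let $q$ be the density of $\xi^{\ep}$, and put $\mu_{a}(y)=\E(\Xi_{a}\mid\xi^{\ep}=y)q(y)$. The integration by parts formula for densities shows that $q(y)$ and $\mu_{a}(y)$ are continuous in $(\ep,x)$ for each $y$. By Scheff\'e's lemma, $q$ is also continuous as an element of $L^{1}$. For every Borel set $A$,
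\[
\int_{A}\mu_{a}^{2}/q\le(\E\,\Xi_{a}^{4})^{1/2}\Big(\int_{A}q\Big)^{1/2}.
\]
This gives uniform integrability and tightness. It also shows that the zero set of a limiting density contributes nothing in the limit. By Vitali's theorem, $\int\mu_{a}\mu_{b}/q$ is continuous in $(\ep,x)$, and at $\ep=0$ it equals $\Gamma_{ab}(x)$.

For $\ep>0$, the vector $\xi^{\ep}$ is a diffeomorphic image of $X^{\ep}_{1}$. This proves the lemma when $\cX=\R^{d}$. With periodic coordinates, $X^{\ep}_{1}$ agrees with a function of its projection on the event $\{\|X^{\ep}_{1}-x\|<1\}$, whose probability tends to one locally uniformly. Truncating $\E(\Xi_{a}\mid X^{\ep}_{1})$ and using its bounded fourth moment, we see that its $L^{2}$-distance from the functions of the projection tends to zero. The limit is therefore unchanged.
\end{proof}

\subsubsection{Expansion of the likelihood ratio}

Let $\ep=\sqrt{h_{0}}$, and write $x_{j}=X_{jh_{0}}$. Let $\E_{j-1}$ be the conditional expectation given $x_{0},\dots,x_{j-1}$. Put
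\[
\zeta_{j}=s^{\ep}(x_{j-1},x_{j}),\qquad\Delta_{n}=\frac1{\sqrt n}\sum_{j=1}^{n}\zeta_{j}.
\]
The matrices $\Gamma^{\ep}(x)$ are bounded by a fixed polynomial in $\|x\|$, and $\pi(\cR)=1$. Inserting continuous cutoffs with compact support in $\cR$, we obtain from Lemma \ref{lem:limit} and \eqref{lln} that
\[
\frac1n\sum_{j=1}^{n}\Gamma^{\ep}(x_{j-1})\cip\Gamma.
\]
The $\zeta_{j}$ are martingale differences with bounded fourth moments. Hence $\Delta_{n}\cil N_{1+p}(0,\Gamma)$ and $n^{-1}\sum_{j}\zeta_{j}^{\otimes2}\cip\Gamma$.

Fix $u$, put $\vt=\vt_{0}+D_{n}^{-1}u$, and define $R_{j}$ by
\[
W_{j}:=\sqrt{\frac{\den_{\vt}}{\den_{\vt_{0}}}}(x_{j-1},x_{j})-1=\frac{u^{\top}\zeta_{j}}{2\sqrt n}+R_{j}.
\]
Lemma \ref{lem:hell} applies with $z=u/\sqrt n$. With $\rho_{j}=C(1+\|x_{j-1}\|)^{C}$, it gives $\E_{j-1}R_{j}^{2}\le\rho_{j}/(nT_{n})$ and
\[
\E_{j-1}R_{j}=\E_{j-1}W_{j}=-\frac12\big\|\sqrt{\den_{\vt}(x_{j-1},\cdot)}-\sqrt{\den_{\vt_{0}}(x_{j-1},\cdot)}\big\|_{L^{2}}^{2}
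=-\frac{\Gamma^{\ep}(x_{j-1})[u,u]}{8n}+O\Big(\frac{\rho_{j}}{n\sqrt{T_{n}}}\Big).
\]
These identities do not require the two densities to have the same support. Since $\E\sum_{j}R_{j}^{2}\to0$, we conclude that
\[
\sum_{j}W_{j}=\tfrac12u^{\top}\Delta_{n}-\tfrac18\Gamma[u,u]+o_{p}(1),\qquad
\sum_{j}W_{j}^{2}\cip\tfrac14\Gamma[u,u],\qquad\max_{j}|W_{j}|\cip0.
\]
Substitution into $\log\Z_{n}(u)=2\sum_{j}\log(1+W_{j})$ proves Theorem \ref{thm:lan}. \qed

\subsection{Proof of Theorem \ref{thm:info}}

Fix $x\in\cR$. Give the coordinate $y_{j}$ on $\fg_{x}$ degree $\nu_{j}$. If $\xi$ lies in the $k$-th summand of $\fg_{x}$, then $\xi^{L}$ lowers the degree of homogeneous polynomials by $k$.

Let $P_{t}g(y)=\E\{g(y\cdot Y_{t}^{-1}\cdot Y_{1})\}$ be the transition operator of $Y$ from time $t$ to time $1$. Let $\Lambda_{a,t}$ be the $z_{a}$-derivative at $z=0$ of the generator of \eqref{tangent}:
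\[
\Lambda_{a,t}=\frac12\sum_{i\ge1}\big\{(e^{t\cN}v_{i})^{L}(e^{t\cN}\dot v_{a,i})^{L}+(e^{t\cN}\dot v_{a,i})^{L}(e^{t\cN}v_{i})^{L}\big\}+(e^{t\cN}\dot v_{a,0})^{L}.
\]
It depends on $a$ only through $\sigma_{a}(x)$, and it does so linearly. Apply It\^o's formula to $P_{t}g(Y^{z}_{t})$ and differentiate at $z=0$. This gives
\begin{equation}
\E\{g(Y_{1})s_{a}(Y_{1})\}=\int_{0}^{1}\E\{(\Lambda_{a,t}P_{t}g)(Y_{t})\}\,dt.
\label{duh}
\end{equation}

Let $g$ be a homogeneous polynomial. Then $P_{t}g-g$ has lower degree than $g$. The operator $\Lambda_{a,0}$ lowers degrees by $r_{a}$, and $\Lambda_{a,t}-\Lambda_{a,0}$ lowers them by more. In exponential coordinates, $(\xi^{L})^{2}g(0)=\nabla^{2}g(0)[\xi,\xi]$. Thus \eqref{duh} becomes
\begin{equation}
\E\{g(Y_{1})s_{a}(Y_{1})\}=
\begin{cases}
0,&\deg g<r_{a},\\[2pt]
\sum_{i\ge1}\nabla^{2}g(0)[v_{i},\dot v_{a,i}]+\nabla g(0)\dot v_{a,0},&\deg g=r_{a}.
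\end{cases}
\label{poly}
\end{equation}

\emph{Proof of (1).} If $\sum_{r_{a}=r}z_{a}\sigma_{a}(x)=0$, then $\sum_{r_{a}=r}z_{a}s_{a}(Y_{1})=0$ by \eqref{duh}. So dependence of the symbols makes $\Gamma$ singular.

Conversely, suppose that $\Gamma[z,z]=0$ with $z\ne0$, and let $r=\min\{r_{a}:z_{a}\ne0\}$. For $\pi$-a.e. $x$ we have $\sum_{a}z_{a}s_{a}(Y_{1})=0$. Apply \eqref{poly} with $g=y_{j}$ for $\nu_{j}=r$, and with $g=y_{j}y_{l}$ for $\nu_{j}+\nu_{l}=r$. The parameters of order greater than $r$ drop out. The remaining equations say that both components of $\sum_{r_{a}=r}z_{a}\sigma_{a}(x)$ vanish.

\emph{Proof of (2) and (3).} Let $\iota$ multiply the $k$-th summand of $\fg_{x}$ by $(-1)^{k}$. It is an automorphism that commutes with $\cN$. Apply it to \eqref{tangent} and replace $w^{i}$ by $-w^{i}$ for $i\ge1$. We find that $\iota Y^{z}_{1}$ has the law of $Y^{z'}_{1}$, where $z'_{a}=(-1)^{r_{a}}z_{a}$. So the law of $Y_{1}$ is $\iota$-invariant and $s_{a}\circ\iota=(-1)^{r_{a}}s_{a}$. This gives $\Gamma_{ab}(x)=0$ when $r_{a}+r_{b}$ is odd.

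If $r_{a}=1$, let $V$ be the matrix with columns $V_{1}(x),\dots,V_{m}(x)$, and put $\kappa_{a}=V^{\top}S^{+}\p_{a}V_{0}$. Then $V\kappa_{a}=\p_{a}V_{0}$, so $z_{a}$ acts in \eqref{tangent} as the shift $w_{t}\mapsto w_{t}+z_{a}\kappa_{a}t$. By the Cameron--Martin formula, $s_{a}(Y_{1})=\E(\kappa_{a}^{\top}w_{1}\mid Y_{1})$. The component of $Y_{1}$ of degree one is $Vw_{1}$. Hence $s_{a}(Y_{1})=\kappa_{a}^{\top}w_{1}$, and $s_{a}$ is a homogeneous polynomial of degree one. This proves (3), and the first line of \eqref{poly} gives the rest of (2). \qed

\subsection{Proof of Theorem \ref{thm:mle}}

We follow the scheme of Ibragimov and Has'minskii \cite{IH81}. Let
\[
\U_{n}=D_{n}\big\{([-\log n,0]\times\Theta)-\vt_{0}\big\}.
\]
This rectangle eventually contains every compact set. Its volume is at most $n^{C}$, since $h_{0}\ge1/n$ for large $n$.

\subsubsection{Separation of the alternatives}

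Lemma \ref{lem:hell} describes only a very thin neighborhood of $\vt_{0}$ in the directions of high order. That neighborhood widens as the stepsize grows, so the other nearby alternatives can be reached by subsampling.

\begin{lem}\label{lem:sep}
For every $\eta>0$ there are $c>0$ and events $\Omega_{n}$ with $\liminf_{n}\pr(\Omega_{n})\ge1-\eta$ such that, for large $n$ and all $u\in\U_{n}$,
\[
\E\{1_{\Omega_{n}}\Z_{n}(u)^{1/2}\}\le\exp\{-c(\|u\|^{2}\wedge T_{n})\}.
\]
\end{lem}

\begin{proof}
Put $\delta=D_{n}^{-1}u$ and $(\log h,\theta)=\vt_{0}+\delta$. For an integer $k\ge1$, let $H_{k}(x)$ be the $L^{2}$-distance between the square roots of the transition densities from $x$ under $(kh,\theta)$ and under $(kh_{0},\tz)$.

For an open ball $B$ centered in $\supp\pi$, fix a Lipschitz function $0\le g_{B}\le1_{B}$ with $\pi(g_{B})>0$. Define
\[
\Omega(B,k)=\Big\{\frac kn\sum_{0\le j<\lfloor n/k\rfloor}g_{B}(x_{jk})\ge\frac{\pi(g_{B})}{2}\Big\}.
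\]
Let $\Z_{n,k}$ be the likelihood ratio of the subsample $(x_{jk})_{j}$. The conditional expectation of $\Z_{n}(u)$ given the subsample is at most $\Z_{n,k}$. The one-step Hellinger affinity is $1-H_{k}^{2}/2\le\exp(-H_{k}^{2}/2)$. Successive conditioning therefore shows that $\Z_{n,k}^{1/2}\exp\{\frac12\sum_{j<\lfloor n/k\rfloor}H_{k}^{2}(x_{jk})\}$ has expectation at most one. By Jensen's inequality,
\begin{equation}
\E\{1_{\Omega(B,k)}\Z_{n}(u)^{1/2}\}\le\exp\Big\{-\frac{n\,\pi(g_{B})}{4k}\inf_{B}H_{k}^{2}\Big\}.
\label{aff}
\end{equation}

\emph{Step 1: alternatives near $\vt_{0}$.} The matrix $\Gamma$ is positive definite. By Lemma \ref{lem:limit} and compactness of the unit sphere, there are $\ep_{*}>0$ and a finite family $\mathcal B$ of balls centered in $\supp\pi$ with the following property. For every unit vector $e$, some $B\in\mathcal B$ satisfies $\Gamma^{\ep}(x)[e,e]\ge c$ for all $x\in B$ and $\ep\le\ep_{*}$.

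Put $\ep_{k}=\sqrt{kh_{0}}$ and
\[
\varrho_{k}=\big\|(\ep_{k}^{1-r_{a}}\delta_{a})_{a}\big\|.
\]
At lag $k$ the two parameters still differ by $\delta$, and the vector $z$ of Lemma \ref{lem:hell} has norm $\varrho_{k}\ep_{k}$. The linear term in that lemma has norm at least $c\varrho_{k}\ep_{k}$ on a suitable ball, and the remainder has norm at most $C\varrho_{k}^{2}\ep_{k}$. Hence there is $c_{1}\in(0,1)$ such that
\begin{equation}
\ep_{k}\le\ep_{*},\quad\varrho_{k}\le c_{1}\qquad\Longrightarrow\qquad\inf_{B}H_{k}^{2}\ge c\,\varrho_{k}^{2}kh_{0}\quad\text{for some }B\in\mathcal B.
\label{loc}
\end{equation}

Let $\mathcal K_{n}$ be the set of powers of two $k\ge1$ with $\ep_{k}\le\ep_{*}$. The average in $\Omega(B,k)$ differs from $T_{n}^{-1}\int_{0}^{T_{n}}g_{B}(X_{t})dt$ by $O(\ep_{k})$ in $L^{1}$, and $\sum_{k\in\mathcal K_{n}}\ep_{k}\lesssim\ep_{*}$. Decrease $\ep_{*}$ if necessary. Then the intersection of the events $\Omega(B,k)$ over $B\in\mathcal B$ and $k\in\mathcal K_{n}$ has probability at least $1-\eta-o(1)$.

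Let $\bar r=\max_{a}r_{a}$, and suppose that $\|\delta\|\le c_{2}:=c_{1}(\ep_{*}/2)^{\bar r}$. If $\varrho_{1}\le c_{1}$, we use \eqref{aff} and \eqref{loc} with $k=1$. Since $\varrho_{1}^{2}T_{n}=\|u\|^{2}$, the resulting bound is $\exp(-c\|u\|^{2})$.

If $\varrho_{1}>c_{1}$, note that $\varrho_{k}\le c_{1}$ at the largest element of $\mathcal K_{n}$, and that $\varrho_{2k}\ge2^{-\bar r}\varrho_{k}$. So some $k\in\mathcal K_{n}$ satisfies $2^{-\bar r}c_{1}\le\varrho_{k}\le c_{1}$. With this $k$, \eqref{aff} and \eqref{loc} give the bound $\exp(-cT_{n})$.

\emph{Step 2: a very different stepsize.} For each $\theta$, the set of $x$ with $S(x,\theta)\ne0$ is open and dense, since otherwise all the $V_{I}$ would vanish on an open set. The measure $\pi$ has the lower semicontinuous density $\int\den_{(0,\tz)}(x,\cdot)\pi(dx)$, so its support has an interior point. By compactness of $\Theta$, there are finitely many balls centered in $\supp\pi$ such that, for each $\theta$, both $\tr S(\cdot,\theta)$ and $\tr S(\cdot,\tz)$ are at least $c$ on one of them.

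For starting points $x$ in that ball and under either parameter, the laws of $\log\{h^{-1/2}\mathrm{dist}(X_{h},x)\}$, $0<h\le1$, are uniformly tight. For small $h$ this follows from the first order Gaussian approximation. For $h$ bounded away from zero it follows from the bounds on the density and on the moments. Thus there is a constant $c_{3}$ such that $|\delta_{0}|=|\log(h/h_{0})|\ge c_{3}$ implies $H_{1}^{2}\ge c$ on one of these balls.

\emph{Step 3: the remaining alternatives.} The remaining $\delta$ satisfy $\|\delta\|\ge c_{2}$ and $|\delta_{0}|\le c_{3}$, so they lie in a fixed compact set. By Assumption \ref{A3}(ii) and continuity, there are finitely many pairs $(f,B)$, with $f\in C_{c}^{\infty}(\cX)$ and $B$ centered in $\supp\pi$, such that each such $\delta$ satisfies
\[
|e^{\delta_{0}}L^{\theta}f-L^{\tz}f|\ge c\quad\text{on }B
\]
for one of them. For $x\in B$ and large $n$, the one-step means of $f-f(x)$ under the two parameters then differ by at least $ch_{0}$. Both second moments are $O(h_{0})$. By the Cauchy--Schwarz inequality, the difference of the means is at most $CH_{1}(x)\sqrt{h_{0}}$. Hence $H_{1}^{2}\ge ch_{0}$ on $B$.

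In Steps 2 and 3, \eqref{aff} with $k=1$ gives the bound $\exp(-cT_{n})$. The finitely many events $\Omega(B,1)$ used there have probability tending to one, by \eqref{lln}. We take for $\Omega_{n}$ their intersection with the event of Step 1.
\end{proof}

\subsubsection{Continuity and tails of the likelihood ratio}

Fix an integer $q>2(p+1)$, and put $\chi_{n}=\Z_{n}^{1/q}$. Let $\mathbf p_{u}$ be the density of the whole sample under $\vt_{0}+D_{n}^{-1}u$, relative to the law of $X_{0}$ and Lebesgue measure. Differentiate $(\mathbf p_{u}+\eta)^{1/q}$ along the segment from $u$ to $u'$, use Minkowski's inequality, and let $\eta\to0$. This gives
\[
\E|\chi_{n}(u)-\chi_{n}(u')|^{q}\le\int\big|\mathbf p_{u}^{1/q}-\mathbf p_{u'}^{1/q}\big|^{q}
\le\|u-u'\|^{q}\sup_{\vt}\E_{\vt}\|D_{n}^{-1}\p_{\vt}\ell_{n}(\vt)\|^{q},
\]
where the supremum is over the segment. By \eqref{dens}, the $a$-th coordinate of $D_{n}^{-1}\p_{\vt}\ell_{n}(\vt)$ equals
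\[
(h/h_{0})^{1-r_{a}/2}\,\frac1{\sqrt n}\sum_{j=1}^{n}s_{a}^{\sqrt h}(x_{j-1},x_{j}),
\]
with the score evaluated at $\theta$. Under $\vt$ the summands are martingale differences, and their moments are uniformly bounded by Assumption \ref{A2}. Burkholder's inequality yields
\begin{equation}
\E|\chi_{n}(u)-\chi_{n}(u')|^{q}\le b\,\|u-u'\|^{q},
\label{mod}
\end{equation}
where $b=C$ if $|\log(h/h_{0})|\le1$ on the segment, and $b=n^{C}$ in all cases.

Partition $\U_{n}$ into at most $n^{C}$ boxes $Q$ with side lengths in $[1,2]$. Put $\gamma_{Q}=\inf_{u\in Q}(\|u\|^{2}\wedge T_{n})$, and let $b_{Q}$ be the constant in \eqref{mod} on $Q$. If $|\log(h/h_{0})|>1$ somewhere on $Q$, then $|u_{0}|\ge\sqrt n-2$ on $Q$, because $r_{0}\ge2$. In that case $\gamma_{Q}=T_{n}$ for large $n$. So $b_{Q}=C$ whenever $\gamma_{Q}<T_{n}$.

By Kolmogorov's criterion, the $\frac12$-H\"older seminorm of $\chi_{n}$ on $Q$ has $q$-th moment at most $Cb_{Q}$. For $t\in(0,1]$, take a $t^{4}$-net of $Q$ with at most $Ct^{-4(p+1)}$ points. If $\sup_{Q}\chi_{n}>2t$, then either $\chi_{n}>t$ at a point of the net, or the seminorm exceeds $1/t$. By Lemma \ref{lem:sep} and Markov's inequality,
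\[
\pr\Big(\Omega_{n}\cap\Big\{\sup_{Q}\chi_{n}>2t\Big\}\Big)\lesssim t^{-4(p+1)-q/2}e^{-c\gamma_{Q}}+b_{Q}t^{q}.
\]
Choose $t=e^{-c'\gamma_{Q}}$ with a small $c'>0$, and sum over the boxes that meet $\{\|u\|\ge R\}$. The boxes with $\gamma_{Q}=T_{n}$ contribute at most $n^{C}e^{-cT_{n}}$, which tends to zero since $T_{n}/\log n\to\infty$. The contribution of the other boxes is bounded, uniformly in $n$, by a quantity that tends to zero as $R\to\infty$. Consequently, for every $\eta>0$ there are $R$ and $c>0$ such that
\begin{equation}
\liminf_{n}\pr\Big(\Z_{n}(u)\le2^{q}e^{-c(\|u\|^{2}\wedge T_{n})}\ \text{ for all }u\in\U_{n}\text{ with }\|u\|\ge R\Big)\ge1-2\eta.
\label{tail}
\end{equation}

\subsubsection{Conclusion}

Since $\Z_{n}(0)=1$, \eqref{tail} shows that $\hat u_{n}=D_{n}(\hat\vt_{n}-\vt_{0})$ is bounded in probability. Put
\[
\Z^{0}_{n}(u)=\exp\big(u^{\top}\Delta_{n}-\tfrac12\Gamma[u,u]\big).
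\]
By \eqref{mod}, the fields $\Z_{n}$ are tight in the space of continuous functions on any fixed ball. Theorem \ref{thm:lan} therefore gives
\begin{equation}
\sup_{\|u\|\le R}|\Z_{n}(u)-\Z^{0}_{n}(u)|\cip0\qquad\text{for every }R.
\label{unif}
\end{equation}
Comparing the values at $\hat u_{n}$ and at $\Gamma^{-1}\Delta_{n}$, and using that $\Gamma$ is positive definite, we obtain $\hat u_{n}=\Gamma^{-1}\Delta_{n}+o_{p}(1)$. The statement on $\hat h_{n}/h_{0}$ follows by the delta method. \qed

\subsection{Proof of Theorem \ref{thm:bic}}

Let $\theta_{u}$ be the $\theta$-component of $\vt_{0}+D_{n}^{-1}u$. A change of variables gives
\[
\mathfrak L_{n}=\ell_{n}(\vt_{0})-\log|D_{n}|+\log\int_{\U_{n}}\Z_{n}(u)\mathfrak p(\theta_{u})\,du.
\]
By \eqref{tail}, \eqref{unif} and $n^{C}e^{-cT_{n}}\to0$, the integral equals
\[
\mathfrak p(\tz)\int\Z^{0}_{n}(u)\,du+o_{p}(1)
=\mathfrak p(\tz)(2\pi)^{(p+1)/2}|\Gamma|^{-1/2}\exp\big(\tfrac12\Gamma^{-1}[\Delta_{n},\Delta_{n}]\big)+o_{p}(1).
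\]
By \eqref{unif} and Theorem \ref{thm:mle},
\[
\ell_{n}(\hat\vt_{n})-\ell_{n}(\vt_{0})=\tfrac12\Gamma^{-1}[\Delta_{n},\Delta_{n}]+o_{p}(1).
\]
Since $\hat h_{n}/h_{0}\cip1$, we also have $2\log|D_{n}|=\sum_{a}\log(n\hat h_{n}^{2-r_{a}})+o_{p}(1)$. This proves (1).

For (2), the maximized log-likelihood of each candidate differs from the log-likelihood of the true law by $O_{p}(1)$. Penalty terms of equal order in two candidates differ by $O_{p}(1)$. Every competing model has at least one additional term, and each such term is at least $\log T_{n}+O_{p}(1)$ because $r_{a}\ge1$. Hence each difference of the criteria tends to infinity in probability. \qed

\end{document}
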